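# A Short Proof of the Polyhedral Frobenius Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=\{x\in\mathbb R^n: Ax\le b\}$ with $A$ and $b$ integral, and let $W$ be an integer matrix with $d$ rows. Adjiashvili, Oertel and Weismantel proved that, deep inside $WP$, the set $W(P\cap\mathbb Z^n)$ is a union of affine lattices. For fixed $d$, the required depth and the determinants are polynomial in $n$, the entries of $W$ and the subdeterminants of $A$. We prove this in three short steps from Farkas' lemma and Cramer's rule. The affine lattices we obtain are cosets of a single explicit lattice. We also recover their theorem that, for fixed $d$, one can minimize $f(Wx)$ over $P\cap\mathbb Z^n$ with a number of calls to a minimization oracle and a fiber oracle that is polynomial in the same parameters.

## 1. The Problem

Consider

$$\min\{f(Wx): Ax\le b,\ x\in\mathbb Z^n\},\tag{1}$$

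where $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $W\in\mathbb Z^{d\times n}$. We work in the model of Adjiashvili, Oertel and Weismantel [1, 2], which provides two oracles.

- The **minimization oracle** receives a rational polyhedron in $\mathbb R^d$ and an affine sublattice of $\mathbb Z^d$, and returns a minimizer of $f$ on their intersection. Convex functions in fixed dimension are the basic example [10].
- The **fiber oracle** receives $y\in\mathbb Z^d$. It decides whether $Ax\le b,\ Wx=y$ has an integer solution, and produces one if so. The $N$-fold systems of [7] are one source of examples.

Throughout, $\Delta\ge1$ is an integer bounding the absolute values of the subdeterminants of $A$, and $\omega\ge1$ is an integer bounding the absolute values of the entries of $W$.

## 2. The Result (optimization form)

**Theorem 1** ([1, 2]). *For fixed $d$, problem (1) can be solved with a number of calls to the two oracles that is polynomial in $n$, $\omega$ and $\Delta$.*

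This follows from a geometric statement, the polyhedral Frobenius theorem. We prove the geometric statement in Section 5 and deduce Theorem 1 in Section 6.

## 3. The Approach

Put

$$P=\{x\in\mathbb R^n:Ax\le b\},\qquad Q=WP,\qquad \mathcal R=W(P\cap\mathbb Z^n).$$

The task is to describe $\mathcal R$ far from the boundary of $Q$. For $P=\mathbb R^n_+$ and $d=1$ this is the setting of the coin problem of Frobenius. For $P=\mathbb R^n_+$ and general $d$, Aliev and Henk [3] used the geometry of numbers to bound the diagonal Frobenius number. Their bound is the main tool of the original proof, as outlined in [2]. We know of no other proof for general $P$.

Short arguments are known in special cases. Cslovjecsek et al. [6] and Bach et al. [4, Theorem 6] treat $P=\mathbb R^n_+$, the latter by proximity. Gribanov, Malyshev and Pardalos [9] use Gomory's relaxation to find an integer point when some real point has large slack in every inequality.

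A general polyhedron need not contain such a point, even when $Q$ is very large. For example, take

$$P=\{x\in\mathbb R^2: 0\le x_1-3x_2\le1\},\qquad W=(1\ \ 0).$$

Then $Q=\mathbb R$ and $\mathcal R=\{0,1\}+3\mathbb Z$. The pattern is caused by inequalities whose slack is small on all of $P$. We call such inequalities *thin*.

Our observation is that, deep inside $Q$, only the thin inequalities matter. The integer solutions of the thin inequalities are invariant under their integer kernel, and the image of that kernel is the period lattice. One lattice therefore serves the whole region, and no bound on a Frobenius number is needed.

Discarding inequalities with large slack is an idea of Gomory [8], extended by Wolsey [13]. The rounding in Step 3 below is the proximity argument of Cook, Gerards, Schrijver and Tardos [5], which we reproduce in full. What we add is the choice of one set of thin inequalities for all deep fibers, and Steps 1 and 2, which show that this choice works.

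## 4. The Main Tool – Conformal Decomposition

A vector $u$ *conforms* to $w$ if $u_iw_i>0$ whenever $u_i\ne0$. The following lemma is classical (see Rockafellar [12]).

**Lemma 2.** *Let $C$ be an integer matrix whose subdeterminants have absolute value at most $K$, where $K\ge1$. Every $w\in\ker C$ is a positive combination of at most $\dim\ker C$ integer vectors $u\in\ker C$ that conform to $w$, satisfy $\|u\|_\infty\le K$, and have at most $\operatorname{rank}C+1$ nonzero entries.*

*Proof.* Let $w\neq0$. Among the nonzero kernel vectors conforming to $w$, take $u$ with minimal support. Every kernel vector $u'$ supported in $\operatorname{supp}u$ is a multiple of $u$. Otherwise $u-tu'$, with $t$ a ratio $u_i/u'_i$ of least absolute value, would contradict minimality.

Hence the columns indexed by $\operatorname{supp}u$ have a one-dimensional kernel, so there are at most $\operatorname{rank}C+1$ of them. By Cramer's rule, after positive scaling, $u$ is integral and $\|u\|_\infty\le K$.

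Subtract from $w$ the largest multiple of $u$ that leaves a vector conforming to $w$, and repeat with the remainder. Each round lowers the dimension of the space of kernel vectors supported in the support of the remainder. ∎

From now on, $K\ge1$ is an integer bounding the absolute values of the subdeterminants of the stacked matrix $\binom AW$. Laplace expansion along the rows of $W$ shows that

$$K=\Delta(n\omega)^d$$

is a valid choice. Put $L=(n+1)K$.

A *relation* is a pair $(v,c)\in\mathbb R^m\times\mathbb R^d$ with $v^{\top}A=c^{\top}W$. It is *small* if it is integral and $\|v\|_1+\|c\|_1\le L$. Lemma 2, applied to the matrix $(A^\top\ \ {-W^\top})$ of rank at most $n$, gives the following.

**(A)** *Every relation is a positive combination of small relations that conform to it.*

By Farkas' lemma, if a system $Az\le b',\ Wz=y$ has no real solution, then some relation satisfies $v\ge0$ and $v^\top b'<c^\top y$. One of its summands in (A) has the same two properties. Hence:

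**(B)** *If $Az\le b',\ Wz=y$ has no real solution, then some small relation satisfies $v\ge0$ and $v^\top b'<c^\top y$.*

## 5. The Result (geometric form)

**Definition** ([1, 2]). A set $\mathcal S\subseteq\mathbb Z^d$ is *$\delta$-regular* with respect to $B\subseteq\mathbb R^d$ if it agrees on $B$ with a finite, possibly empty, union of full-dimensional affine sublattices of $\mathbb Z^d$, each of determinant at most $\delta$.

Let $Q_\gamma=\{y\in\mathbb R^d: y+[-\gamma,\gamma]^d\subseteq Q\}$. The next proof uses only that $y\pm\gamma e_k\in Q$ for all $y\in Q_\gamma$ and all $k$. It therefore also applies with any $\ell_p$-ball of radius $\gamma$ in place of the cube.

**Theorem 3** (Polyhedral Frobenius theorem). *Let $\gamma=L^3$. There is a full-dimensional lattice $\Lambda\subseteq\mathbb Z^d$ with $\det\Lambda\le K$ such that*

$$\mathcal R\cap Q_\gamma=(\mathcal R+\Lambda)\cap Q_\gamma.$$

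*In particular, $\mathcal R$ is $\delta$-regular with respect to $Q_\gamma$ for*

$$\delta=\Delta(n\omega)^d,\qquad \gamma=(n+1)^3\delta^3.$$

*For fixed $d$, both bounds are polynomial in $n$, $\omega$ and $\Delta$.*

*Proof.* The second assertion follows from the first, since $\mathcal R+\Lambda$ is a union of cosets of $\Lambda$. For the first, we may assume $Q_\gamma\neq\emptyset$, so that $P\ne\emptyset$.

Write $s(x)=b-Ax$ for the slack vector. Every relation satisfies

$$v^\top s(x)=v^\top b-c^\top Wx.\tag{2}$$

Call row $i$ *thin* if $s_i(x)\le L^2$ for all $x\in P$. Let $T$ be the set of thin rows, and let $\chi\in\{0,1\}^m$ be the indicator vector of the other rows. Define

$$\Lambda=\{Wg: g\in\mathbb Z^n,\ A_Tg=0\}.$$

**Step 1. The lattice $\Lambda$ has index at most $K$ in $\mathbb Z^d$.**

Suppose some relation has $\operatorname{supp}v\subseteq T$ and $c_k\ne0$ for some $k$. By (A) we may take it to be small. Choose $y\in Q_\gamma$ and $x^\pm\in P$ with $Wx^\pm=y\pm\gamma e_k$. Then (2) gives the contradiction

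$$2\gamma\le|c^\top W(x^+-x^-)|=|v^\top(s(x^+)-s(x^-))|\le L\cdot L^2=\gamma .$$

So if $A'$ consists of a maximal linearly independent set of thin rows, then $\binom{A'}{W}$ has full row rank, say $r$. Let $D$ be a nonsingular $r\times r$ submatrix of it. If $h\in\mathbb Z^d$ and $\binom0h=Dg$ with $g\in\mathbb Z^r$, then padding $g$ with zeros shows that $h\in\Lambda$. Thus $\Lambda$ contains the kernel of the homomorphism

$$\mathbb Z^d\to\mathbb Z^r/D\mathbb Z^r,\qquad h\mapsto\tbinom0h .$$

The target group has order $|\det D|\le K$, which proves the claim.

**Step 2. For every $y\in Q_\gamma$ there is $z\in\mathbb R^n$ with $Wz=y$ and $Az\le b-L\chi$.**

Otherwise (B) gives a small relation with $v\ge0$ and $v^\top b<L\,v^\top\chi+c^\top y$. By (2),

$$0\le v^\top s(x)<L\,v^\top\chi+c^\top(y-Wx)\qquad\text{for all }x\in P.\tag{3}$$

Note that $L\,v^\top\chi\le L^2$. If some $c_k\neq0$, choose $x\in P$ with $Wx=y+\gamma\operatorname{sign}(c_k)e_k$. The right side of (3) is then at most $L^2-\gamma<0$, which is impossible.

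Hence $c=0$, and $v^\top s(x)<L^2$ on all of $P$. Since $v$ is nonnegative and integral, every row in its support is thin. So $v^\top\chi=0$, and (3) gives the contradiction $0<0$.

**Step 3. Every $y\in(\mathcal R+\Lambda)\cap Q_\gamma$ lies in $\mathcal R$.**

By the definition of $\Lambda$, there is $x\in\mathbb Z^n$ with $Wx=y$ and $A_Tx\le b_T$. Take $z$ from Step 2. The vector $(x-z,\,A(x-z))$ lies in the kernel of

$$\begin{pmatrix}A&-I_m\\ W&0\end{pmatrix}.$$

This matrix has subdeterminants of absolute value at most $K$, and its kernel has dimension at most $n$. By Lemma 2, $x-z=\sum_j\lambda_jg_j$ with at most $n$ terms, where

$$\lambda_j>0,\qquad g_j\in\mathbb Z^n,\qquad Wg_j=0,\qquad \|Ag_j\|_\infty\le K,$$

and each $Ag_j$ conforms to $A(x-z)$. Put

$$x'=x-\sum_j\lfloor\lambda_j\rfloor g_j=z+\sum_j(\lambda_j-\lfloor\lambda_j\rfloor)\,g_j .$$

Then $x'\in\mathbb Z^n$ and $Wx'=y$. For a thin row $i$, conformity places $(Ax')_i$ between $(Az)_i$ and $(Ax)_i$, and both are at most $b_i$. For any other row,

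$$(Ax')_i\le(Az)_i+nK\le b_i-L+nK\le b_i .$$

So $x'\in P$ and $y\in\mathcal R$. The reverse inclusion holds because $0\in\Lambda$. ∎

## 6. The Algorithm

As in [1, 2], we handle $Q_\gamma$ by the geometric theorem and recurse on hyperplanes near the boundary of $Q$. Our recursion involves neither $f$ nor the oracles.

Say that $\mathcal R$ has *period $N$ on $S$* if any two points of $S\cap\mathbb Z^d$ that are congruent modulo $N$ are both in $\mathcal R$ or both outside it.

**Lemma 4.** *Let $d$ be fixed. There is a list of pairs $(S,N)$, each consisting of a rational polyhedron and a positive integer, such that the polyhedra cover $\mathcal R$ and $\mathcal R$ has period $N$ on $S$. The length of the list and the numbers $N$ are bounded by a polynomial in $n$ and $K$. Given $K$, the list can be computed in time polynomial in $K$ and the encoding length of $A,b,W$.*

*Proof.* We use induction on $d$. If $P=\emptyset$, take the empty list. Assume $P\neq\emptyset$.

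*Describing $Q_\gamma$.* For $c\in\mathbb Z^d$ with $0<\|c\|_1\le L$, put $\sigma(c)=\sup\{c^\top y:y\in Q\}$, and retain those $c$ for which $\sigma(c)$ is finite. If $y\notin Q$, then (B) gives a small relation with $c^\top Wx\le v^\top b<c^\top y$ for all $x\in P$. This forces $c\neq0$ and $\sigma(c)<c^\top y$. Hence, with $c$ ranging over the retained vectors,

$$Q=\{y: c^\top y\le\sigma(c)\ \ \forall c\},\qquad Q_\gamma=\{y: c^\top y\le\sigma(c)-\gamma\|c\|_1\ \ \forall c\}.$$

*The deep part.* If $Q_\gamma\ne\emptyset$, list the pair $(Q_\gamma,N)$ with $N=|\det D|\le K$ from Step 1. The homomorphism of Step 1 vanishes on $N\mathbb Z^d$, so $N\mathbb Z^d\subseteq\Lambda$. By Theorem 3, $\mathcal R$ has period $N$ on $Q_\gamma$.

*The boundary part.* Every integer point $y\in Q\setminus Q_\gamma$ satisfies $\sigma(c)-\gamma L<c^\top y\le\sigma(c)$ for some retained $c$. These points therefore lie on at most $\gamma L(2L+1)^d$ hyperplanes $H=\{y:c^\top y=\beta\}$ with $\beta\in\mathbb Z$. If $d=1$, each $H$ is a point, and we list $(H,1)$.

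If $d>1$, choose for each $H$ an index $k$ with $c_k\neq0$. The map $\pi$ that deletes coordinate $k$ is injective on $H$. Form a new instance by adding the inequalities $\pm c^\top Wx\le\pm\beta$ to $Ax\le b$ and deleting row $k$ of $W$. The image of its integer points is $\pi(\mathcal R\cap H)$.

The subdeterminants of the new stacked matrix are at most $LK$ in absolute value. Indeed, a square submatrix using both new rows is singular, and one using a single new row has determinant at most $\|c\|_1K$ in absolute value, by linearity in that row.

By induction the new instance has a list. For each of its pairs $(S',N)$, we list $(H\cap\pi^{-1}(S'),N)$. These polyhedra cover $\mathcal R\cap H$. The periods carry over because $\pi$ preserves congruences, and because a point $y\in H$ lies in $\mathcal R$ exactly when $\pi(y)\in\pi(\mathcal R\cap H)$.

*The bounds.* The recursion has at most $d$ levels. Each instance has polynomially many children, and in each child $K$ is replaced by $(n+1)K^2$. The values $\sigma(c)$ and the thin rows are found by linear programming, and $D$ is found by Gaussian elimination. ∎

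*Proof of Theorem 1.* Take $K=\Delta(n\omega)^d$. If $\Delta$ is not supplied, it can be found by enumeration without oracle calls. Then proceed as follows.

1. Compute the list of Lemma 4. Split each pair $(S,N)$ into the *cells* $S\cap(t+N\mathbb Z^d)$ for $t\in\{0,\dots,N-1\}^d$.
2. Find a point in each nonempty cell. This is an integer linear feasibility problem in fixed dimension, which Lenstra's algorithm [11] solves in polynomial time.
3. Submit each such point to the fiber oracle, and keep its cell if the point lies in $\mathcal R$. If no cell is kept, report that (1) is infeasible.
4. Call the minimization oracle on every kept cell, and let $y^*$ be the best answer. Return the point that the fiber oracle produces for $y^*$.

By Lemma 4, there are polynomially many cells, they cover $\mathcal R$, and each is contained in $\mathcal R$ or disjoint from it. So the union of the kept cells is exactly $\mathcal R$, and $y^*$ minimizes $f$ over $\mathcal R$.

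If values of $f$ are not directly available, two answers $y\ne y'$ can be compared with one further oracle call. Let $q$ be the greatest common divisor of the entries of $y'-y$. Then the segment $[y,y']$ meets $y+q\mathbb Z^d$ exactly in its endpoints. ∎

The minimization oracle is queried only on nonempty subsets of $\mathcal R$. If it is allowed to report unboundedness, any such report therefore shows that (1) is unbounded.

## 7. Remarks and Future Work

**The size of $\delta$.** Take $n=d+1$, $P=\{x:x_1=\Delta x_n\}$ and $Wx=\omega\,(x_1,\dots,x_d)^\top$. Then $Q=\mathbb R^d$, and $\mathcal R$ is a lattice of determinant $\Delta\omega^d$. So for fixed $d$, the dependence of $\delta$ on $\Delta$ and $\omega$ in Theorem 3 is optimal. We have not tried to optimize $\gamma$, and we do not know its correct order.

**Mixed-integer points.** The talk [2] proposes studying $\mathcal R'=W(P\cap(\mathbb Z^{n_1}\times\mathbb R^{n_2}))$, where $n_1+n_2=n$. Steps 1 and 2 do not refer to $\mathcal R$, and Step 3 moves points only by integer vectors. The same proof therefore gives
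$$\mathcal R'\cap Q_\gamma=(\mathcal R'+\Lambda)\cap Q_\gamma$$
with the same $\Lambda$ and $\gamma$, although infinitely many cosets may now occur. We claim no mixed-integer version of Theorem 1, since the boundary part need not lie on finitely many hyperplanes.
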